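# Sample Influence of Halfspace Depth Regions: Layers, Ties and the Jackknife

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the effect of deleting one observation on a sample halfspace depth region in dimension $p\ge2$, at a fixed level strictly between zero and the maximal depth. We assume that the density is continuous and positive near the population contour, that this contour has no flat facet, and that it satisfies a differentiability condition valid at almost every level. Every log-concave distribution qualifies at every such level. The volume between two consecutive sample contours, multiplied by $n$, converges in probability to a constant. The centred sample influence values of the volume and the centroid of the region converge to the influence function. Hence the ordinary jackknife is consistent for these statistics, although it fails for univariate quantiles. The observations of a given depth converge to a Poisson process. If its intensity is nonzero, as in the log-concave case, the jackknife is inconsistent for the depth-trimmed mean, although it works for the univariate trimmed mean.

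*AMS subject classifications:* 62G35, 62G09, 62H12, 60D05.

*Key words and phrases:* halfspace depth; influence function; jackknife; spacings; Poisson limit; trimmed mean.

## 1. INTRODUCTION

The regions of Tukey's halfspace depth are the multivariate counterpart of interquantile intervals. Their volumes measure spread (Liu, Parelius and Singh [7]), their centroids measure location, and the average of the observations in a region is the trimmed mean of Donoho and Gasko [3]. Romanazzi [15] obtained the influence function of the depth of a point and showed that deleting an observation moves each sample contour no further than the next one. He proposed to measure the influence of the observation by the volume swept out. He left open whether neighbouring contours can be used to assess the sampling variability of a region.

On the line this approach fails. The gap between consecutive order statistics stays random in the limit, and the jackknife variance of a quantile, divided by the true variance, converges in law to the square of an exponential variable (Efron [4], Martin [8]). The usual remedy is to delete a growing number of observations (Shao and Wu [16]). For the univariate trimmed mean, on the other hand, the jackknife essentially gives the Winsorized variance and is consistent.

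We prove that both conclusions are reversed when $p\ge2$, under conditions (A)–(C) of Section 2. These hold, for instance, for all log-concave distributions. The layer between two consecutive contours obeys a law of large numbers (Theorem 1). Leave-one-out values therefore estimate the influence function of an integral over the region, and give confidence intervals with no density estimate or tuning parameter (Theorem 2). The observations in a layer are asymptotically Poisson (Theorem 3). When the limiting intensity is nonzero, the jackknife variance of the trimmed mean has a random limit (Theorem 4).

Limit theory for depth and its regions is due to Nolan [13], Massé [9], Brunel [2] and Ilienko, Molchanov and Turin [6], among others. Population influence functions are treated by Wang and Serfling [18]. The sampling fluctuations in this literature are of order about $n^{-1/2}$, whereas a layer has thickness of order $1/n$. Even the remainder of the linear approximation, for which [15, Appendix 2] indicates the order $n^{-2/3}$, spans many layers. Minsker and Shen [10] bound increments of the depth of normal samples down to the scale $(\log n)/n$. Guo, Li and Pei [5] bound the expected number of observations in the outer layers of planar samples, and Bertschinger, Passweg and Schnider [1] describe the layer counts that are combinatorially possible. We know of no earlier limit theorem for a single layer at a central level in dimension $p\ge2$.

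Section 2 gives the definitions and conditions. Section 3 records the first-order theory in the generality we need. The main results are in Section 4, followed by examples in Section 5 and a discussion in Section 6. The appendices prove an exponential bound for the thickness of a layer.

## 2. DEPTH REGIONS AND LAYERS

Throughout, $p\ge2$ and $X_1,X_2,\dots$ are independent observations from a distribution $F$ on $\mathbb R^p$ with density $f$. The empirical distribution of the first $n$ is $\hat F_n$. Let $\mathbb S$ be the unit sphere, with surface measure $d\theta$, and put $H(u,x)=\{z:u\cdot(z-x)\ge0\}$ for $u\in\mathbb S$. Convergence of halfspaces means convergence of $(u,x)$. We write $\|G-F\|$ for the supremum of $|G(H)-F(H)|$ over halfspaces. The positive constants $c,C$ may change from line to line.

**Definition 1.** The depth of $x$ under a distribution $G$ is $d(x;G)=\inf_uG(H(u,x))$. A halfspace attaining the infimum is *optimal* at $x$. The region of level $\beta$ is $D(\beta;G)=\{x:d(x;G)\ge\beta\}$.

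**Definition 2.** The integer depth is $K_n(x)=n\,d(x;\hat F_n)$, and the $k$th *layer* is $L_{n,k}=\{x:K_n(x)=k\}$.

Regions of positive level are compact and convex. Since $F$ has a density, $F(H(u,x))$ and $d(x)=d(x;F)$ are continuous. Place the origin at a deepest point, so that $d$ is nonincreasing along rays. Fix $0<\alpha<\bar d=d(0)$ and write $D=D(\alpha;F)$. The radial functions are
$$r(\theta,\beta;G)=\sup\{s\ge0:d(s\theta;G)\ge\beta\},\qquad r(\theta)=r(\theta,\alpha;F),$$
with $\sup\emptyset=0$, and $x_\theta=r(\theta)\theta$ parametrizes $\partial D$. Our conditions are the following.

- **(A)** $f$ is continuous and positive on a neighbourhood of $\partial D$.
- **(B)** The derivative $v(\theta)=-\partial_\beta r(\theta,\beta;F)|_{\beta=\alpha}$ exists for almost every $\theta$.
- **(C)** $D$ has no facet: every hyperplane meets $\partial D$ in a set of zero surface measure.

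By monotonicity in $\beta$ and Fubini's theorem, (B) holds for almost every $\alpha$, whatever the density.

**Lemma 1.** *Assume* (A). *There are $c,\delta>0$ such that, for all $\theta$ and all $s\le s'$ in $[r(\theta)-\delta,r(\theta)+\delta]$,*

(a) *$F(H(u,s\theta))\le d(s\theta)+\delta$ implies $u\cdot\theta\ge c$;*

(b) *$d(s\theta)-d(s'\theta)\ge c(s'-s)$;*

(c) *the boundary of every $F$-optimal halfspace at $x_\theta$ supports $D$.*

*Proof.* Choose $\eta>0$ and a ball about the origin on which $d>\alpha+\eta$. As $d=\alpha$ on $\partial D$, for small $\delta$ the halfspace in (a) has probability at most $\alpha+\eta$. It therefore misses the ball, which gives (a).

For (b), translate an optimal halfspace from $s\theta$ to $s'\theta$. By (a) it loses a slab of width at least $c(s'-s)$, and $f$ is bounded below on a ball of fixed radius about $x_\theta$.

By (b), $d>\alpha$ in the interior of $D$. A halfspace of probability $\alpha$ cannot meet that interior, which gives (c). ∎

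Since $|d(\cdot\,;G)-d|\le\|G-F\|$, part (b) yields
$$\sup_\theta|r(\theta,\beta;G)-r(\theta)|\le C\big(\|G-F\|+|\beta-\alpha|\big)\tag{1}$$
whenever the right side is small.

For almost every $\theta$, the convex body $D$ has a unique outer normal $u_\theta$ at $x_\theta$. By (c), the only optimal halfspace there is $H_\theta=H(u_\theta,x_\theta)$, also written $H_x$ for $x=x_\theta$. Compactness of $\mathbb S$ then gives
$$x_j\to x_\theta\ \text{ and }\ F(H(u_j,x_j))\to\alpha\quad\Longrightarrow\quad u_j\to u_\theta .\tag{2}$$
If $v(\theta)$ also exists, we call $\theta$ and $x_\theta$ *regular*. By (1), $0\le v\le C$.

**Definition 3.** Under (A) and (B), the *contour measure* $\mu$ on $\partial D$ is given by
$$\int\psi\,d\mu=\int_{\mathbb S}\psi(x_\theta)\,r(\theta)^{p-1}v(\theta)\,d\theta .$$

Polar coordinates and (1) show that $\int\psi\,d\mu=-\partial_\beta\int_{D(\beta;F)}\psi(x)\,dx$ at $\beta=\alpha$, for locally integrable $\psi$ continuous near $\partial D$.

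**Proposition 1.** *Let $f$ be continuous and positive on an open convex set $O$ and zero elsewhere, with $f(z)\le C(1+|z|)^{-p-\gamma}$ for some $\gamma>0$. Then* (A)–(C) *hold at every $\alpha\in(0,\bar d)$, and $D$ is strictly convex. Moreover, $\mu$ has the positive density $1/g(x)$ with respect to surface measure, where $g(x)$ is the integral of $f$ over $\partial H_x$.*

*Proof.* Points outside $O$ have depth zero, so (A) holds. In orthogonal coordinates $(y,\tau)\in\mathbb R^{p-1}\times\mathbb R$, the gradient of $F\{\tau\ge s+w\cdot y\}$ in $(s,w)$ is $-\int(1,y)f(y,s+w\cdot y)\,dy$. For hyperplanes meeting $O$, this formula and its continuity follow by dominated convergence, since such a hyperplane meets $\partial O$ in a null set.

Thus, if a halfspace is optimal at $x\in O$, then $x$ is the barycentre of $f$ on its boundary. This is Dupin's argument; see [12]. If $\partial D$ contained a segment, an optimal halfspace at its midpoint would, by Lemma 1(c), be optimal along the whole segment. A barycentre is unique, so $D$ is strictly convex and (C) holds.

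Where the optimal halfspace is unique, the envelope theorem gives $s\mapsto d(s\theta)$ the derivative $-g(x_\theta)\,u_\theta\cdot\theta<0$ at $r(\theta)$. Hence $v(\theta)=1/(g(x_\theta)\,u_\theta\cdot\theta)$. Finally, the surface element of $\partial D$ is $r(\theta)^{p-1}d\theta/(u_\theta\cdot\theta)$. ∎

Proposition 1 covers all log-concave densities, finite normal mixtures, multivariate $t$ distributions and the Pareto family of [15, Appendix 1].

## 3. INFLUENCE FUNCTION

For a continuous real function $\psi$, consider
$$T(G)=\int_{D(\alpha;G)}\psi(x)\,dx,\qquad IF(z)=\int\big(1\{z\in H_x\}-\alpha\big)\psi(x)\,\mu(dx).\tag{3}$$
The function $IF$ is bounded and has mean zero under $F$. Put $\sigma^2=E\,IF(X_1)^2$. Results of the type in this section are known under smoothness assumptions [13, 18].

**Lemma 2.** *Assume* (A) *and let $\theta$ be regular. Let $\varepsilon_j\to0$ and $\|G_j-F\|+|\beta_j-\alpha|=O(\varepsilon_j)$. Suppose that $(G_j-F)(H_j)-(G_j-F)(H_\theta)=o(\varepsilon_j)$ whenever $H_j\to H_\theta$. Then*
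$$r(\theta,\beta_j;G_j)=r(\theta)+v(\theta)\big(G_j(H_\theta)-\beta_j\big)+o(\varepsilon_j).$$

*Proof.* Let $s_j=r(\theta)+O(\varepsilon_j)$. At $s_j\theta$, take one halfspace that is optimal for $F$ and one that is optimal for $G_j$ up to $\varepsilon_j^2$. Both converge to $H_\theta$ by (2). Evaluating $G_j$ on them gives
$$d(s_j\theta;G_j)=d(s_j\theta)+G_j(H_\theta)-\alpha+o(\varepsilon_j).$$
The sequence $s_j$ is arbitrary, so this holds uniformly over the range allowed by (1). Hence $r(\theta,\beta_j;G_j)$ lies between the two radii $r(\theta,\alpha+\beta_j-G_j(H_\theta)\pm o(\varepsilon_j);F)$. Now use the definition of $v(\theta)$. ∎

From now on $k=k_n$ denotes an integer sequence with $k-n\alpha=O(\sqrt n)$, and $n$ is large. Put
$$r_{n,k}(\theta)=r(\theta,k/n;\hat F_n),\qquad \Omega_n=\{\|\hat F_n-F\|\le n^{-1/4}\}.$$
Halfspaces form a Vapnik–Chervonenkis class. Their empirical process is therefore asymptotically equicontinuous, and every moment of $\sqrt n\|\hat F_n-F\|$ is bounded [17]. In particular, $P(\Omega_n^c)=O(n^{-q})$ for every $q$. The argument of Lemma 2 applies in probability and gives, for regular $\theta$,
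$$r_{n,k}(\theta)=r(\theta)+v(\theta)\big(\hat F_n(H_\theta)-k/n\big)+o_P(n^{-1/2}).\tag{4}$$

**Proposition 2.** *Under* (A) *and* (B), *the influence function of $T$ at $F$ equals $IF(z)$ for almost every $z$, and*
$$T(\hat F_n)-T(F)=\frac1n\sum_{i=1}^nIF(X_i)+o_P(n^{-1/2}).$$

*Proof.* By Fubini's theorem, almost every $z$ lies outside $\partial H_\theta$ for almost every $\theta$. For such $z$, apply Lemma 2 to $(1-\varepsilon)F+\varepsilon\delta_z$ and integrate in polar coordinates, using (1) for domination.

For the second assertion take $k=\lceil n\alpha\rceil$. By (1), the remainder in (4), multiplied by $\sqrt n\,1_{\Omega_n}$, has second moment bounded uniformly in $\theta$. Its absolute mean therefore tends to zero, and so does the integral of that mean over $\mathbb S$. ∎

## 4. SAMPLE INFLUENCE

Let $\hat F^{(i)}$ be the empirical distribution without $X_i$. The sample influence values of a functional $T$, their centred versions, and the jackknife estimator of the asymptotic variance are
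$$SI_i=(n-1)\big(T(\hat F_n)-T(\hat F^{(i)})\big),\qquad J_i=SI_i-\frac1n\sum_jSI_j,\qquad \hat\sigma_n^2=\frac1{n-1}\sum_iJ_i^2 .$$
Centring removes a common term caused by rounding the level.

Let $O_n(x)$ be the union of the $\hat F_n$-optimal halfspaces at $x$. Deleting $X_i$ lowers $K_n(x)$ by one if $X_i\in O_n(x)$, and leaves it unchanged otherwise [15, Section 4.1]. With $k'=\lceil(n-1)\alpha\rceil$, it follows that
$$D(\alpha;\hat F^{(i)})=\{K_n\ge k'\}\setminus\{x\in L_{n,k'}:X_i\in O_n(x)\}.\tag{5}$$
Thus the leave-one-out regions differ from each other only within a single layer.

**4.1. *Depth layers.*** On $\Omega_n$, the layer $L_{n,k}$ meets the ray of direction $\theta$ in the interval $(r_{n,k+1}(\theta),r_{n,k}(\theta)]$. By (1), this interval lies within $Cn^{-1/4}$ of $r(\theta)$. Define the normalized thickness
$$S_{n,k}(\theta)=n\big(r_{n,k}(\theta)-r_{n,k+1}(\theta)\big)1_{\Omega_n}.$$

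**Proposition 3.** *Assume* (A) *and fix $M>0$. There are $c,C>0$ such that, for all large $n$, all $k$ with $|k-n\alpha|\le M\sqrt n$, all $\theta$ and all $t\ge0$,*
$$E\big(S_{n,k}(\theta)-t\big)_+\le Ce^{-ct}.$$
*In particular, every moment of $S_{n,k}(\theta)$ is uniformly bounded.*

The proof is in Appendix 2. Both that proof and the next theorem use the following decomposition. The idea of extracting a binomial component is familiar from local limit theory; see Penrose and Peres [14].

Fix $\theta$, put $r=r(\theta)$, and write $z=y+\tau\theta$ with $y\perp\theta$. For some constant $R$, the halfspaces in Lemma 1(a) have the form $\{\tau\ge s+w\cdot y\}$ with $|w|<R$. Choose $0<a\le\delta/2$ so small that $f\ge c_0>0$ on $\{|y|\le a/R,\ |\tau-r|\le4a\}$. These constants can be taken independent of $\theta$. For $|s-r|\le2a$, put
$$\tilde K(s)=\min_{|w|<R}\,n\hat F_n\{\tau\ge s+w\cdot y\}.$$
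By Lemma 1(a),
$$|\tilde K(s)-n\,d(s\theta)|\le n\|\hat F_n-F\|,\qquad\text{and}\qquad \tilde K(s)=K_n(s\theta)\ \text{ on }\Omega_n.\tag{6}$$

Let $A^\pm=\{|y|\le a/R,\ 3a<\pm(\tau-r)\le4a\}$. Every halfspace in the definition of $\tilde K$ contains $A^+$ and misses $A^-$. Let $\mathcal G$ be the $\sigma$-field recording which observations fall in $A^+\cup A^-$, together with the positions of all the others. Given $\mathcal G$, the count $B=n\hat F_n(A^+)$ is binomial, with $N=n\hat F_n(A^+\cup A^-)$ trials and success probability $\pi_0$ bounded away from $0$ and $1$. Moreover,
$$\text{the function }s\mapsto\tilde K(s)-B\text{ is }\mathcal G\text{-measurable.}\tag{7}$$

**Theorem 1.** *Assume* (A)–(C), *and let $k-n\alpha=O(\sqrt n)$. For every $h\in L^2(\mathbb S)$,*
$$E\Big(\int_{\mathbb S}\big(S_{n,k}(\theta)-v(\theta)\big)h(\theta)\,d\theta\Big)^2\to0.\tag{8}$$
*For every $\psi$ continuous near $\partial D$,*
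$$n\int_{L_{n,k}}\psi(x)\,dx\to\int\psi\,d\mu\quad\text{in probability.}\tag{9}$$
*After multiplication by $1_{\Omega_n}$, the convergence in* (9) *holds in $L^q$ for every finite $q$.*

*Proof.* Let $\theta,\theta'$ be regular with $u_\theta\ne u_{\theta'}$. We first show that
$$E\big[(S_{n,k}(\theta)-v(\theta))(S_{n,k}(\theta')-v(\theta'))\big]\to0.\tag{10}$$
We have $x_\theta\notin H_{\theta'}$, for otherwise $u_{\theta'}$ would be a second outer normal at $x_\theta$. Carry out the construction above at $\theta$, with $a$ so small that $A^+\cup A^-$ is at positive distance from $H_{\theta'}$.

By (2), there are a neighbourhood $U$ of $u_{\theta'}$ and $a'>0$ with two properties, valid for $|s-r(\theta')|\le a'$. First, $H(u,s\theta')$ misses $A^+\cup A^-$ for all $u\in U$. Second, for large $n$ and on $\Omega_n$, all $\hat F_n$-optimal normals at $s\theta'$ belong to $U$. Hence $S_{n,k}(\theta')$ agrees on $\Omega_n$ with a $\mathcal G$-measurable variable.

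Fix $\varepsilon\in(0,1)$ and let $0\le j<l=\lceil\varepsilon\sqrt n\rceil$. By (6), on $\Omega_n$ we have $S_{n,k+j}(\theta)=\Lambda(B-j)$, where
$$\Lambda(b)=n\int_{|s-r|\le a}1\{\tilde K(s)-B=k-b\}\,ds .$$
The function $\Lambda$ is $\mathcal G$-measurable by (7). A binomial law is unimodal, so given $\mathcal G$ the total variation distance between the laws of $B$ and $B-j$ is at most
$$j\max_bP(B=b\mid\mathcal G)\le Cj(1+N)^{-1/2}.$$
It follows that the laws of
$$\big(S_{n,k}(\theta),S_{n,k}(\theta')\big)\qquad\text{and}\qquad\big(S_{n,k+j}(\theta),S_{n,k}(\theta')\big)$$
are within $C\varepsilon+o(1)$ in total variation, uniformly in $j<l$. Fourth moments are bounded by Proposition 3. By the Cauchy–Schwarz inequality, the expectation in (10) therefore changes by at most $C\sqrt\varepsilon+o(1)$ when $S_{n,k}(\theta)$ is replaced by
$$\frac1l\sum_{j<l}S_{n,k+j}(\theta)=\frac nl\big(r_{n,k}(\theta)-r_{n,k+l}(\theta)\big)1_{\Omega_n}.$$
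This average tends to $v(\theta)$ in probability by (4), and in $L^2$ by Proposition 3. Letting $n\to\infty$ and then $\varepsilon\to0$ proves (10).

By (C), almost every pair $(\theta,\theta')$ has distinct normals. The expectations in (10) are uniformly bounded, so dominated convergence gives (8).

On $\Omega_n$, the left side of (9) equals $\int S_{n,k}(\theta)[\psi(x_\theta)r(\theta)^{p-1}+o(1)]\,d\theta$, with $o(1)$ uniform. The remaining assertions follow from (8) and Proposition 3. ∎

**4.2. *Depth regions.*** The next theorem applies to the volume, the centroid and the entries of the inertia matrix of a region.

**Theorem 2.** *Assume* (A)–(C). *Let $T$ be as in* (3), *or a continuously differentiable function of finitely many such functionals, with $IF$ given by the chain rule. Then, in probability,*
$$\frac1n\sum_{i=1}^n\big(J_i-IF(X_i)\big)^2\to0\qquad\text{and}\qquad\hat\sigma_n^2\to\sigma^2 .$$
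*If $D$ is strictly convex, then also $\max_i|J_i-IF(X_i)|\to0$ in probability. If $\sigma>0$, then $\sqrt n\,(T(\hat F_n)-T(F))/\hat\sigma_n$ is asymptotically standard normal.*

*Proof.* First let $T$ be as in (3), and put
$$I_n(z)=n\int_{L_{n,k'}}\psi(x)1\{z\in O_n(x)\}\,dx,\qquad I(z)=\int\psi(x)1\{z\in H_x\}\,\mu(dx).$$
By (5), $SI_i=(1-1/n)I_n(X_i)$ plus a term not depending on $i$. Also $IF=I-EI(X_1)$. It is thus enough to compare $I_n$ with $I$.

By (2), for each regular $\theta$ there are nonrandom $\varepsilon_n(\theta)\to0$ with the following property. On $\Omega_n$, for every $x\in L_{n,k'}$ on the ray of direction $\theta$, the sets $O_n(x)$ and $H_\theta$ agree outside
$$E_n(\theta)=\{z:|u_\theta\cdot(z-x_\theta)|\le\varepsilon_n(\theta)(1+|z|)\}.$$
Let $e_n(z)$ be the measure of $\{\theta:z\in E_n(\theta)\}$, and put $h_z(\theta)=\psi(x_\theta)r(\theta)^{p-1}1\{z\in H_\theta\}$. With norms and inner products in $L^2(\mathbb S)$, on $\Omega_n$ we have
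$$|I_n(z)-I(z)|\le C\|S_{n,k'}\|_2\big(e_n(z)^{1/2}+o(1)\big)+\sup_{z'}|\langle S_{n,k'}-v,h_{z'}\rangle|.\tag{11}$$

Proposition 3 gives $\|S_{n,k'}\|_2=O_P(1)$. The sets $\{\theta:u_\theta\cdot z\ge u_\theta\cdot x_\theta\}$, $z\in\mathbb R^p$, form a Vapnik–Chervonenkis class, so the family $\{h_z\}$ is totally bounded in $L^2(\mathbb S)$. Applying (8) on a finite net shows that the supremum in (11) is $o_P(1)$. Further,
$$E\,e_n(X_1)=\int F(E_n(\theta))\,d\theta\to0,$$
since hyperplanes are $F$-null. Hence $n^{-1}\sum_i(I_n(X_i)-I(X_i))^2=o_P(1)$. The first two assertions follow by the law of large numbers.

For the uniform assertion it suffices to show that $\sup_ze_n(z)\to0$. Otherwise there is a subsequence along which $e_n(z_n)\ge c$ and $(z_n,1)/(1+|z_n|)\to(\zeta,\omega)\ne0$. By Fatou's lemma, the set
$$\Theta=\{\theta:u_\theta\cdot(\zeta-\omega x_\theta)=0\}$$
then has positive measure. Since $u_\theta\cdot x_\theta>0$, we have $\zeta\ne0$.

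Consider a two-dimensional subspace containing $\zeta$. If $\theta\in\Theta$ lies in it, the corresponding section of $D$ is supported at $x_\theta$ by a line through $\zeta/\omega$, or by a line parallel to $\zeta$ when $\omega=0$. A strictly convex planar body has at most two such points. Thus $\Theta$ is null by Fubini's theorem, a contradiction.

Asymptotic normality follows from Proposition 2. Finally, (5) and (9) give $\max_i|T(\hat F^{(i)})-T(\hat F_n)|=O_P(1/n)$. The mean value theorem therefore extends all the assertions to continuously differentiable functions of such functionals. ∎

For the volume, $\sigma>0$ whenever $\mu\ne0$, because $IF=-\alpha\mu(\partial D)$ in the interior of $D$.

**4.3. *Ties.*** Let $\xi_{n,k}=\sum_i1\{K_n(X_i)=k\}\delta_{X_i}$ be the point process of observations with integer depth $k$. Put
$$\lambda(\alpha)=\int f\,d\mu=-\partial_\beta F(D(\beta;F))\big|_{\beta=\alpha}.$$

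**Theorem 3.** *Assume* (A)–(C), *let $k-n\alpha=O(\sqrt n)$, and fix $l\ge0$. Then $\xi_{n,k},\dots,\xi_{n,k+l}$ converge jointly in distribution, as finite measures with the weak topology, to independent Poisson processes on $\partial D$ with intensity $f\,d\mu$. In particular, the number of observations of integer depth $k$ is asymptotically Poisson with mean $\lambda(\alpha)$.*

*Proof.* Fix levels $k_1,\dots,k_q\in\{k,\dots,k+l\}$, not necessarily distinct, and bounded continuous functions $\psi_1,\dots,\psi_q$. The corresponding factorial moment is
$$\frac{n!}{(n-q)!}\,E\int\prod_{j=1}^q\psi_j(x_j)f(x_j)1\{K^+(x_j)=k_j\}\,dx_1\cdots dx_q,\tag{12}$$
where $K^+$ is the integer depth in the sample $X_1,\dots,X_{n-q},x_1,\dots,x_q$. The complement of $\Omega_{n-q}$ contributes $o(1)$.

On $\Omega_{n-q}$, write $x_j=s_j\theta_j$ and integrate first over the radii. Since $1\le K^+(x_j)-K_{n-q}(x_j)\le q$, the radial integral multiplied by $n^q$ is bounded in absolute value by
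$$C\prod_{j=1}^q\sum_{i=1}^qS_{n-q,k_j-i}(\theta_j).$$
This has uniformly bounded mean by Proposition 3.

By (C), almost every $(\theta_1,\dots,\theta_q)$ consists of regular directions with distinct normals. For such directions, $x_{\theta_i}\notin H_{\theta_j}$ whenever $i\ne j$. By (2), for large $n$ and points $x_j$ in the layers just listed, no $\hat F_{n-q}$-optimal halfspace at $x_j$ contains another $x_i$. Hence $K^+(x_j)=K_{n-q}(x_j)+1$. By dominated convergence, (12) equals
$$E\Big[1_{\Omega_{n-q}}\prod_{j=1}^qn\int_{L_{n-q,k_j-1}}\psi_jf\,dx\Big]+o(1).$$
By Theorem 1, this tends to $\prod_j\int\psi_jf\,d\mu$.

These limits are the factorial moments of the stated Poisson processes. Sums of bounded linear statistics of those processes are determined by their moments, so the theorem follows. ∎

**Corollary 1.** *Under the assumptions of Proposition 1, the number $R_n$ of distinct values among $K_n(X_1),\dots,K_n(X_n)$ satisfies*
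$$\frac{R_n}n\to\int_0^{\bar d}\big(1-e^{-\lambda(\alpha)}\big)\,d\alpha\quad\text{in probability.}$$

*Proof.* Let $\rho_{n,l}(\alpha)$ be the proportion of nonzero processes among $\xi_{n,\lceil n\alpha\rceil+j}$, $0\le j<l$. Then $R_n/n=\int_0^1\rho_{n,l}\,d\alpha+O(l/n)$. For $\alpha<\bar d$, Theorem 3 gives
$$\limsup_nE\big|\rho_{n,l}(\alpha)-1+e^{-\lambda(\alpha)}\big|\le l^{-1/2}.$$
For $\alpha>\bar d$, we have $E\rho_{n,l}(\alpha)\to0$. Integrate over $\alpha$ and let $l\to\infty$. ∎

**4.4. *Trimmed mean.*** Let $M(G)$ be the mean of $G$ conditioned on $D(\alpha;G)$, taken to be zero if that region is $G$-null. Put $M_0=M(F)$. Let $\hat\Sigma_n=(n-1)^{-1}\sum_iJ_iJ_i^T$ be the jackknife covariance matrix for $M$. For a finite point measure $\xi$ on the regular points of $\partial D$, let $\Sigma(\xi)$ be the covariance matrix under $F$ of the function
$$m_\xi(z)=\frac1{F(D)}\Big[(z-M_0)1\{z\in D\}+\int(x-M_0)1\{z\in H_x\}\,\xi(dx)\Big].$$

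**Theorem 4.** *Under* (A)–(C), *$\hat\Sigma_n$ converges in distribution to $\Sigma(\xi)$, where $\xi$ is a Poisson process with intensity $f\,d\mu$. If $\mu\neq0$, in particular under the assumptions of Proposition 1, the limit has unbounded support. In that case $\hat\Sigma_n$ does not converge in probability to any constant.*

*Proof.* By Theorem 3 and Skorokhod's representation, we may suppose that almost surely $\hat F_n\to F$ weakly, $\|\hat F_n-F\|\to0$ and $\xi_{n,k'}\to\xi$. The points of $\xi$ are almost surely regular. Fix such a realization.

Let $\mathcal I=\{j:K_n(X_j)\ge k'\}$, and let $M'$ be the mean of the corresponding observations. By (1), $|\mathcal I|/n\to F(D)>0$ and $M'\to M_0$. By (5), deleting $X_i$ removes from $\mathcal I$ the set
$$\mathcal I_i=(\{i\}\cap\mathcal I)\cup\{j:K_n(X_j)=k',\ X_i\in O_n(X_j)\}.$$
Its size is bounded uniformly in $i$ and $n$. Therefore the vectors
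$$(n-1)\big(M'-M(\hat F^{(i)})\big)=\frac{n-1}{|\mathcal I|-|\mathcal I_i|}\sum_{j\in\mathcal I_i}(X_j-M')$$
are uniformly bounded for large $n$. Their sample covariance matrix is $\hat\Sigma_n$.

By (1) and (2), these vectors equal $m_\xi(X_i)+o(1)$, uniformly for $X_i$ in any compact set that avoids $\partial D$ and the hyperplanes $\partial H_x$, $x\in\xi$. The excluded set is closed and $F$-null, and the bounded function $m_\xi$ is continuous outside it. Weak convergence of $\hat F_n$ now gives $\hat\Sigma_n\to\Sigma(\xi)$.

If $\mu\ne0$, choose a regular point $x$ in its support. The halfspace $H_x$ varies continuously over regular points, so $\Sigma(l\delta_x)$ belongs to the support of the limit law for every integer $l\ge1$. Its trace is asymptotic to $l^2\alpha(1-\alpha)|x-M_0|^2/F(D)^2$. This is unbounded, since $M_0$ is interior to $D$. ∎

## 5. ILLUSTRATIONS

**5.1. *Bivariate normal distribution.*** Let $F$ be standard normal in the plane, and let $\Phi,\varphi$ be the univariate normal distribution function and density. Then $D$ is the disc of radius $r=\Phi^{-1}(1-\alpha)$. The area of $L_{n,k}$, multiplied by $n$, converges in probability to $2\pi r/\varphi(r)$. The centred sample influence values of the area of the region uniformly approach the values of
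$$IF(z)=\frac{2r}{\varphi(r)}\Big(\arccos\min\{1,r/|z|\}-\pi\alpha\Big).$$
Here $\lambda(\alpha)=\sqrt{2\pi}\,r$, and Corollary 1 gives
$$R_n/n\to\tfrac12-e^{\pi}\Phi(-\sqrt{2\pi})\approx0.359 .$$

**5.2. *A flat contour.*** Condition (C) cannot be omitted from Theorem 1 in any dimension. Let $F=\frac12N(0,I_p)+\frac12G$, where $G$ is the law of $(Y,\tau)$. Here $Y$ and $\tau$ are independent with continuous densities, and $\tau$ is symmetric with $|\tau|\le1$. The vector $Y\in\mathbb R^{p-1}$ is spherically symmetric, with $P(|Y|>t)=1/\log t$ for large $t$.

Let $x=(y,s)$ with $2\le s\le3$ and $|y|\le\eta\le1/2$, and let $\gamma=|u-e_p|>0$, where $e_p$ is the last coordinate vector. Then
$$G(H(e_p,x))=0,\qquad G(H(u,x))\ge c/\log(4/\gamma).$$
The normal probability of $H(u,x)$ is at least $\Phi(-s)-\eta\gamma$. For small $\eta$, therefore,
$$F(H(u,x))-F(H(e_p,x))\ge c/\log(4/\gamma).$$
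Thus $d(x)=\Phi(-s)/2$, and the contours are flat in this cylinder.

On $\Omega_n$, the same inequality shows that every $\hat F_n$-optimal normal at $x$ is within $4\exp(-cn^{1/4})$ of $e_p$. With probability tending to one, all observations whose last coordinate exceeds $1$ have norm at most $n$. In that case, throughout the cylinder,
$$n\hat F_n\{z_p\ge s+n^{-2}\}\le K_n(x)\le n\hat F_n\{z_p\ge s\}.$$
Up to a width $n^{-2}$, the layer there is the slab between two consecutive order statistics of the last coordinate.

Take $\alpha=\Phi(-s_0)/2$ with $2<s_0<3$, and a continuous $\psi\ge0$ supported in the cylinder with $\psi(0,s_0)>0$. The left side of (9) then has a nondegenerate exponential limit. Condition (A) holds, and so does (B) for almost every $s_0$.

## 6. DISCUSSION

Romanazzi [15] suggested the set between the contours of orders $k-1$ and $k+1$ as an uncertainty region for the population contour. This set is too thin to be a confidence region. Under (A), inequality (14) below shows that it covers a given point of $\partial D$ with probability $O(n^{-1/2})$. Under (A)–(C), however, it does contain the information needed for standard errors. By (5) and Theorem 2, one layer and its optimal halfspaces yield a consistent variance estimate for every functional of the form (3).

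The reversal between $p=1$ and $p\ge2$ has a geometric explanation. On the line, a central layer has random length but contains exactly two observations. In higher dimensions, the thicknesses at points with different normals are asymptotically uncorrelated. The volume of the layer then stabilizes, while the number of observations in it becomes Poisson. The jackknife for a region depends on the first quantity, and the jackknife for the trimmed mean on the second.

Theorems 1–4 concern a fixed dimension and a fixed level in $(0,\bar d)$, and give no rate of convergence. They do not cover the halfspace median or the outermost regions. Section 5.2 shows that a facet can destroy the law of large numbers, but we have not proved that every facet does.

## APPENDIX 1

A thick layer forces an empty slab next to an optimal hyperplane. Among all slabs there are empty ones of width of order $(\log n)/n$, so a uniform bound is insufficient. The following lemma shows that an optimal hyperplane is unlikely to select one. Its proof adds points outside a halfspace to make nearby halfspaces optimal. It is related in spirit to the isolation lemma of [11].

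Let $m=p-1$, and let $\Pi$ be a Poisson process of unit intensity on the cylinder $\{(y,\tau)\in\mathbb R^m\times\mathbb R:|y|\le1\}$. All sets of points $(y,\tau)$ in this appendix are subsets of that cylinder. Write $H_w=\{\tau\ge w\cdot y\}$.

**Lemma 3.** *Let $W\subset\mathbb R^m$ be nonempty, bounded and countable, let $\Gamma_0:W\to\mathbb Z$ be bounded, and put*
$$\Gamma(w)=\Gamma_0(w)+\Pi(H_w\setminus H_0)-\Pi(H_0\setminus H_w).$$
*The probability that $\Pi\{0\le\tau-w\cdot y<t\}=0$ for some minimizer $w$ of $\Gamma$ is at most $Ce^{-ct}$. The constants depend only on $m$.*

*Proof.* For $b\in\mathbb Z^m$, put $W_b=W\cap(b+[-\frac12,\frac12)^m)$. Consider only the finitely many $b$ with $W_b\ne\emptyset$. Define
$$\Delta_b=\min_{W_b}\Gamma-\min_W\Gamma,\qquad Q(L)=\sum_bP(\Delta_b\le L).$$
Adding a point $z$ to $\Pi$ changes $\Gamma(w)-\Gamma(w')$ by $1\{z\in H_w\}-1\{z\in H_{w'}\}$. We first prove that, for integers $L\ge L_0(m)$,
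$$Q(L)\le CL^{3m}.\tag{13}$$

Fix $b$ and an integer $L>m$. For each of the $2m$ signed coordinate vectors $e$, let
$$U_e=\Big\{|y+e/2|\le\frac1{4\sqrt m},\ \ -2L^3\le\tau-b\cdot y\le-L^3\Big\}.$$
These sets are disjoint and have a common volume $\nu=c_mL^3$. They miss every $H_w$ with $w\in W_b$. If $|w-b|_\infty\ge8L^3$, choose $e$ with $(w-b)\cdot e=|w-b|_\infty$. On $U_e$ we then have $(w-b)\cdot y\le-|w-b|_\infty/4\le-2L^3$, so that $U_e\subset H_w$.

Let $\mathcal M_b$ be the event that every minimizer $w$ satisfies $|w-b|_\infty<8L^3$. At most $(17L^3)^m$ of these events occur together. Add $L+1$ independent uniform points to each $U_e$. If $\Delta_b\le L$ beforehand, then $\mathcal M_b$ holds afterwards.

With respect to the law of $\Pi$, the augmented process has density
$$\prod_e\frac{\Pi(U_e)(\Pi(U_e)-1)\cdots(\Pi(U_e)-L)}{\nu^{L+1}}.$$
If all the original counts are at most $\nu+L^2$, the augmented counts are at most $\nu+3L^2$. Consequently,
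$$P\big(\Delta_b\le L,\ \max_e\Pi(U_e)\le\nu+L^2\big)\le(1+3L^2/\nu)^{2m(L+1)}P(\mathcal M_b)\le C\,P(\mathcal M_b).$$

To treat larger counts, let $\Delta_b^e$ be the value of $\Delta_b$ after the points in $U_e$ are deleted. It is independent of $\Pi(U_e)$. Since $U_e$ misses $H_w$ for $w\in W_b$, we have $\Delta_b\le\Delta_b^e\le\Delta_b+\Pi(U_e)$. Hence
$$P(\Delta_b\le L,\ \Pi(U_e)=j)\le P(\Delta_b\le L+j)\,P(\Pi(U_e)=j).$$
Let $Z$ be a Poisson variable with mean $\nu$. Summing over $b$, $e$ and $j$ gives
$$Q(L)\le CL^{3m}+2m\,E\big[Q(L+Z)1\{Z>\nu+L^2\}\big].$$

Now $P(Z>\nu+L^2)\le e^{-cL}$. By the Cauchy–Schwarz inequality, there is $L_0(m)$ such that
$$2m\,E\big[(1+Z/L)^{3m}1\{Z>\nu+L^2\}\big]\le\tfrac12\qquad(L\ge L_0).$$
The number $\bar Q=\sup_{L\ge L_0}L^{-3m}Q(L)$ is finite because $W$ is bounded. The last two displays give $\bar Q\le C+\bar Q/2$, which proves (13).

Finally, let $t$ be large and put $V_b=\{m\le\tau-b\cdot y<t-m\}$. Its volume $\kappa$ is proportional to $t-2m$, and $V_b\subset\{0\le\tau-w\cdot y<t\}$ for every $w\in W_b$. Let $\Delta_b'$ be computed without the points in $V_b$. It is independent of $\Pi(V_b)$, and $\Delta_b\le\Delta_b'+\Pi(V_b)$. Since $P(\Pi(V_b)\le2\kappa)\ge\frac12$,
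$$P(\Delta_b=0,\ \Pi(V_b)=0)=e^{-\kappa}P(\Delta_b'=0)\le2e^{-\kappa}P(\Delta_b\le2\kappa).$$
Sum over $b$ and apply (13). Bounded values of $t$ are covered by enlarging $C$. ∎

## APPENDIX 2

We prove Proposition 3, using the notation of Section 4.1. For $|s-r|\le a$ and $0\le t\le an$, consider the event
$$\mathcal E(s,t)=\{\tilde K(s)=\tilde K(s+t/n)\}.$$

We first show that $P(\mathcal E(s,t))\le Ce^{-ct}$. The event depends only on the observations outside $A^-$. Compare their law with that of a Poisson process of intensity $nf$ on the complement of $A^-$. At a configuration of $j$ points, the likelihood ratio is
$$\frac{P(\mathrm{Poisson}(nF(A^-))=n-j)}{P(\mathrm{Poisson}(n)=n)}\le C\,F(A^-)^{-1/2}\le C .$$
We may therefore replace the sample by a Poisson process of intensity $nf$.

Split this process into a homogeneous process of intensity $c_0n$ on $\{|y|\le a/R,\ |\tau-r|\le3a\}$ and an independent remainder. Condition on the remainder. The change of variables
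$$y'=Ry/a,\qquad \tau'=c_0(a/R)^{p-1}n(\tau-s)$$
gives the homogeneous part unit intensity. Extend it independently to the infinite cylinder. This affects neither the differences between the relevant halfspace counts nor the slabs considered below.

A closed halfspace count is upper semicontinuous in $w$, so the minimum defining $\tilde K(s)$ is attained at a rational $w$. On $\mathcal E(s,t)$, the slab $\{s\le\tau-w\cdot y<s+t/n\}$ is empty for every minimizer $w$. Apply Lemma 3, with $W$ the rescaled set of rational slopes and $\Gamma_0$ the halfspace count of the remainder. This gives $P(\mathcal E(s,t))\le Ce^{-ct}$.

Next we bound the conditional probability of a given depth. The usual Gaussian upper bound for binomial probabilities implies
$$P(B=j\mid\mathcal G)\le C(1+N)^{-1/2}\big(1+|j-N\pi_0|/\sqrt n\big)^{-2}.$$
Take $j=k-(\tilde K(s)-B)$, which is $\mathcal G$-measurable by (7). By (6) and Lemma 1(b),
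$$\frac{|j-N\pi_0|}{\sqrt n}\ge c\sqrt n\,|s-r|-Z_n,\qquad Z_n=M+\sqrt n\,\|\hat F_n-F\|+\frac{|B-N\pi_0|}{\sqrt n}.$$
Both $Z_n$ and $n/(1+N)$ have bounded moments of every order. Thus $Y_n=C(n/(1+N))^{1/2}(1+Z_n)^2$ satisfies $EY_n^2\le C$, and
$$P(\tilde K(s)=k\mid\mathcal G)\le\frac{Y_n}{\sqrt n\,(1+\sqrt n\,|s-r|)^2}.\tag{14}$$

By (7), the event $\mathcal E(s,t)$ belongs to $\mathcal G$. Combining its probability bound with (14) and the Cauchy–Schwarz inequality, we obtain
$$E\big(S_{n,k}(\theta)-t\big)_+\le n\int_{|s-r|\le a}P\big(\tilde K(s)=k,\ \mathcal E(s,t)\big)\,ds\le Ce^{-ct}\int_{\mathbb R}\frac{\sqrt n\,ds}{(1+\sqrt n\,|s-r|)^2}.$$
The last integral equals $2$. For $t>an$ the left side vanishes when $n$ is large, because $S_{n,k}(\theta)\le Cn^{3/4}$. All constants are independent of $\theta$ and of $k$ in the stated range. ∎
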